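# Learning Near-Optimal Assistance from One Bit per Trial under Unknown Scalar, Order-Preserving Fatigue Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many trials are needed to find a minimum-energy assistance when the user only reports, after each ride, whether it was too tiring. The mechanics and the energy are known. Fatigue is a hidden scalar that is reset between trials and follows unknown deterministic, order-preserving dynamics, with no parametric form or continuity. For a prescribed speed profile with $K$ steps, where more assistance is never more tiring and answers are consistent, $K^4 2^{O(1/\varepsilon)}$ trials give an accepted ride whose normalized energy per step is within $\varepsilon$ of the global optimum. The exponential dependence on $1/\varepsilon$ is necessary: with $N$ trials, $K^5\le N\le 2^{K/2}$, the best worst-case excess per step is $\Theta(1/\log N)$. Polynomial complexity at fixed accuracy extends to any finite mechanical model in which the motor can take over each transition. If the acceptance probability is an arbitrary unknown monotone function of the final fatigue, quasi-polynomially many trials suffice, with a tolerance on that probability. With two hidden variables whose sum determines the answer, exponentially many trials in $K$ can be necessary.**

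***Index Terms*—Assistive control, human feedback, power-assisted wheelchairs, reinforcement learning, sample complexity.**

## I. Introduction

A power-assisted wheelchair should spend little electrical energy without exhausting its user. Fatigue varies between people and is hard to measure, so Feng, Buşoniu, Guerra and Mohammad [1] proposed to learn the assistance without a fatigue model. Their simulations use the muscle model of [2], and in their experiment the user reports fatigue through a joystick. They judge near-optimality against a model-based baseline, which is unavailable for a real person. This leaves open whether subjective answers alone can lead efficiently to a globally near-optimal assistance, whatever the fatigue law.

This paper answers the question for one-dimensional fatigue and known mechanics. We assume that a fresher user remains at least as fresh after the same effort, and that full assistance is the least tiring option. The learner receives one bit at the end of each trial. Identifying such a user can take exponentially many trials in the horizon. We show that, for consistent answers and any fixed accuracy per step, optimizing takes only polynomially many.

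Existing guarantees need more structure or more information. Learning from once-per-episode binary feedback is analyzed in [3] for a logistic model with known features. Bounds for automata [4] and partially observable systems [5] depend on a number of states or a rank, both of which can be exponential here. The work [6] treats unknown linear knapsack constraints through feasibility queries, and gives practical algorithms and a lower bound for multiplicative approximation.

Order-preserving scalar dynamics are known as resource extension functions in routing [7] and as monotone branching programs in complexity theory [8]. The approximation schemes for constrained paths [9] and for counting in monotone programs [10] assume that two internal states can be compared. Our learner cannot do this. The query learner of [10] is accurate under the uniform distribution, where near-optimal rides may have exponentially small probability. To our knowledge, no subexponential trial bound was known for the class studied here.

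Our algorithm borrows energy buckets from [9], lazy edge deletion from [11], and the greedy shrinking of a positive example from [12]. The new ingredient is a certificate for comparing hidden states. When assistance is withdrawn *backwards in time*, the answers expose a cheap partial ride that is strictly less tiring than a whole family of competitors, most of which are never tried.

Section II states the problem and Section III gives the algorithm. Section IV proves its guarantees. Section V treats random answers, Section VI proves lower bounds, and Section VII concludes.

**List of symbols**

| Symbol | Meaning |
|---|---|
| $K$ | Horizon |
| $V,E,D$ | Nodes, edges and maximum out-degree of the mechanical model |
| $u,\ c(u)$ | Plan and its energy |
| $z(p)$ | Hidden reserve after the prefix $p$ |
| $\varphi_e,\ g$ | Unknown fatigue map and response function |
| $P(u)$ | Probability that $u$ is accepted |
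| $H,\ \bar e$ | Envelope and bounding edge |
| $n,\ M$ | Resolution and maximum number of envelopes per node |

## II. Modelling and Problem Statement

### A. Wheelchair Dynamics

The mechanics form a known directed multigraph with node layers $V_0=\{v_0\},V_1,\dots,V_K$. A node describes, for example, position and velocity, and $V_K$ contains the nodes that meet the distance requirement. Every node lies on a path from $v_0$ to $V_K$.

An edge of *stage* $k$ joins $V_{k-1}$ to $V_k$. It specifies a mechanical transition and a motor torque $U$, and the user supplies the remaining force. Its energy $c(e)\in[0,1]$ is known, for example $c(e)=U^2/U_{\max}^2$. Energies add along paths. Edges with the same endpoints are called *parallel*.

A *plan* is a path $u=(u_1,\dots,u_K)$ from $v_0$ to $V_K$. A *prefix* is a path starting at $v_0$, and a *suffix* is a path ending in $V_K$. Edges are indexed by stage, so that $u_{\le i}$ and $u_{>i}$ have their usual meaning. Juxtaposition denotes concatenation.

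The motion is thus imposed, which idealizes the speed-tracking experiment of [1]. The simulated motivation loop of [1], in which fatigue changes the speed, is not covered.

### B. Human Fatigue Model

The user has a hidden *reserve* in a totally ordered set $Z$, where larger means fresher. Each trial starts from the same unknown $z_0$ and follows

$$z_k=\varphi_{u_k}(z_{k-1}).\tag{1}$$

We write $z(p)$ for the reserve after a prefix $p$. At the end, the user accepts the plan with probability

$$P(u)=g(z(u)),\tag{2}$$

independently of earlier trials. This answer is the only observation. The user is *consistent* if $g$ takes only the values 0 and 1.

*Assumption 1:* The unknown maps $\varphi_e:Z\to Z$ and $g:Z\to[0,1]$ are nondecreasing.

*Assumption 2:* One of the following holds.

- **(a) Free speed.** The graph is finite. Each edge $e$ has a known parallel edge $e^+$, with $(e^+)^+=e^+$, such that $\varphi_{e^+}\ge\varphi_{e'}$ pointwise for every edge $e'$ of the same stage.
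- **(b) Prescribed speed.** Each layer has one node. The edges of each stage are indexed by their energy $c\in[0,1]$, and the fatigue map is pointwise nondecreasing in $c$.

In (a), $e^+$ is the transition performed by the motor alone while the user rests. The other edges need not be ordered in any way.

For example, the model used in [1], [2] has

$$\varphi_e(z)=\Big[1-T_e\Big(\mathcal R+\frac{\mathcal F F_h(e)}{M_{vc}}\Big)\Big]z+T_e\mathcal R M_{vc}.\tag{3}$$

Here $z\in[0,M_{vc}]$ is the available force, $F_h(e)\in[0,M_{vc}]$ is the required force, $T_e$ is the sampling time, and $\mathcal F,\mathcal R>0$ are the fatigue and recovery rates. If $T_e(\mathcal R+\mathcal F)\le1$, this map is nondecreasing in $z$ and nonincreasing in $F_h$.

Assumption 1 also allows saturations, jumps and arbitrary time dependence. A lower limit on the reserve during the ride is included by sending violating states to an absorbing state $-\infty$.

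### C. Optimal Control Problem Statement

For a consistent user, let $c^*$ be the infimum of $c(u)$ over accepted plans, which we assume exist. Given $\varepsilon\in(0,1]$, the learner must return an accepted plan $\hat u$ with

$$c(\hat u)\le c^*+\varepsilon K.\tag{4}$$

The error is thus a fraction $\varepsilon$ of the largest possible energy.

*Remark 1:* The user cannot be identified efficiently. In case (b), take $K$ even and read one bit per stage, equal to 1 when the energy is 1. Let the two halves of the plan encode integers $x,y\in\{0,\dots,W-1\}$, where $W=2^{K/2}$. For any nondecreasing map $\psi$ of this set into itself, the rule "accept if $\psi(x)+y\ge W-1$" has the form (1)–(2) and satisfies both assumptions. There are $\binom{2W-1}{W}\ge2^{W-1}$ distinct rules, so identification takes at least $W-1$ trials in the worst case. For $\psi(x)=x$, the matrix of answers indexed by $(x,y)$ has rank $W$.

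## III. Optimal Control Algorithm

In Sections III and IV the user is consistent. Fix an integer $n\ge1$. In case (b), we keep only the energies $0,1/n,\dots,1$. Rounding a plan upwards does not lower its reserve and costs at most $K/n$. The graph is then finite in both cases.

We compare hidden states through one consequence of Assumption 1. If the prefixes $p,p'$ end at the same node and $s$ is a suffix from that node, then

$$P(ps)>P(p's)\quad\Longrightarrow\quad z(p)>z(p').\tag{5}$$

Equal answers give no comparison. Two prefixes may agree on every suffix tried, although only one of them has a cheap accepted continuation. The algorithm must therefore produce the separating suffixes that it needs.

### A. Archive of Prefixes

The *cell* of a prefix $p$ consists of its end node and the integer $\lfloor n\,c(p)\rfloor$. Energies within a cell differ by less than $1/n$. The archive stores at most one prefix per cell.

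An *offer* is a prefix $p$ together with a suffix $s$, called its *test*, such that $ps$ is accepted. If the cell of $p$ is empty, $p$ is stored. If the cell holds $a$, we try $as$ and replace $a$ by $p$ if that trial is rejected.

*Lemma 1:* The stored prefix is accepted with every test ever offered to its cell.

*Proof:* After each offer, the stored prefix is accepted with the new test. A replacement increases the reserve, by (5), so acceptance with earlier tests is preserved. ∎

### B. Envelopes

An *envelope* at $v\in V_j$ is a set $H$ of edges of stages $j+1,\dots,K$ that contains a suffix from $v$, together with a map $e\mapsto\bar e$ from $H$ to itself. We require that $\bar e$ is parallel to $e$, that $\bar{\bar e}=\bar e$, and that

$$\varphi_{\bar e}\ge\varphi_{e'}\quad\text{for all }e,e'\in H\text{ of the same stage},\tag{6}$$

$$c(\bar e)-c(e)\le\frac{d-1}{n}\quad\text{for all }e\in H\text{ of stage }j+d.\tag{7}$$

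For a path $q$ in $H$, the path $\bar q$ is obtained by barring every edge. By (6), all barred edges of a stage have the same fatigue map. For $j=K$, the only envelope and the only suffix are empty.

*Lemma 2:* At each node one can construct at most $M$ envelopes such that every suffix from that node lies in one of them. Here $M=D^n$ in case (a) and $M=4^n$ in case (b).

*Proof:* In case (a), fix the first $\min(n,K-j)$ edges of a suffix and set $\bar e=e$ on them. At later stages include all edges and set $\bar e=e^+$. Then (7) holds because $d-1\ge n$ at those stages, and (6) follows from Assumption 2.

In case (b), split the $n+1$ levels of stage $j+d$ into $\lceil(n+1)/d\rceil$ runs of at most $d$ consecutive levels. An envelope selects one run per stage, and $\bar e$ is the top of that run. Both (6) and (7) hold. The number of envelopes is at most

$$\prod_{d=1}^n\Big\lceil\frac{n+1}{d}\Big\rceil\le\prod_{d=1}^n\frac{n+d}{d}=\binom{2n}{n}\le4^n.\qquad∎$$

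### C. Backward Withdrawal of Assistance

Algorithm 1 extends each stored prefix within a fresh copy of each envelope. It starts from the barred version of the cheapest suffix and removes assistance from the last stage to the first.

**Algorithm 1. Backward withdrawal**

1. Store the empty prefix.
2. **for** $j=0,\dots,K$, each stored prefix $a$ of length $j$, and each envelope $H$ at its end node $v$ **do**
3. &emsp;Take any suffix $q$ from $v$ in $H$. If $a\bar q$ is rejected, skip this envelope.
4. &emsp;**loop**
5. &emsp;&emsp;Let $q$ be a cheapest suffix from $v$ in $H$, and set $w=\bar q$.
6. &emsp;&emsp;For $k=K,\dots,j+1$, replace $w_k$ by $q_k$ if the resulting plan $aw$ is accepted.
7. &emsp;&emsp;If $w=q$, record $aq$ and leave the loop.
8. &emsp;&emsp;Let $i$ be the smallest stage with $w_i\ne q_i$.
9. &emsp;&emsp;Offer $aw_{\le i}$ with the test $s=w_{>i}$, and delete $q_i$ from $H$.
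10. &emsp;**end loop**
11. **end for**
12. Return the cheapest recorded plan.

A deleted edge satisfies $q_i\ne\bar q_i$. Barred edges are therefore never deleted, and line 5 always finds a suffix. The reserve $z(a\bar q)$ does not depend on $q$, so $aw$ is accepted at the start of line 6 and remains accepted throughout.

When line 6 reached stage $i$, all earlier edges of $w$ were still barred. They were all replaced afterwards. Hence, at line 9,

$$a\,q_{<i}\,\bar q_i\,s\ \text{ is accepted},\qquad a\,\bar q_{<i}\,q_i\,s\ \text{ is rejected}.\tag{8}$$

This is the certificate. By (5) and (6), the cheap prefix with one upgraded edge has more reserve than *every* extension of $a$ in the envelope that ends with $q_i$.

## IV. Data Efficiency of the Algorithm

### A. General Users

*Theorem 1:* Let Assumptions 1 and 2 hold and let the user be consistent. Algorithm 1 returns an accepted plan satisfying (4) within

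1) $O\big(\varepsilon^{-1}K^2|V||E|\,D^{\lceil1/\varepsilon\rceil}\big)$ trials in case (a), with $n=\lceil1/\varepsilon\rceil$;
2) $O(n^24^nK^4)=K^42^{O(1/\varepsilon)}$ trials in case (b), with $n=\lceil2/\varepsilon\rceil$.

The number of arithmetic operations is polynomial in these bounds.

*Proof:* There are at most $(nK+1)|V|$ cells. Every pass through the loop except the last deletes an unbarred edge. So the total number of passes, and also the number of envelopes examined, is at most

$$Q=(nK+1)\,|V|\,|E|\,M.\tag{9}$$

A pass needs one shortest-path computation and at most $K+1$ trials. Including line 3, at most $(K+2)Q$ trials are made. In case (b), $|V|=K+1$ and $|E|=(n+1)K$. This gives both counts.

Now fix an accepted plan $u$ of the finite graph. It suffices to find a recorded plan of energy at most $c(u)+K/n$. Call a stage $j$ *good* if the final archive contains a prefix $a$ that ends at the same node as $u_{\le j}$ and satisfies

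$$z(a)\ge z(u_{\le j}),\qquad c(a)\le c(u_{\le j})+j/n.\tag{10}$$

Stage 0 is good. Let $j$ be the largest good stage, with prefix $a$. Offers to layer $j$ come only from earlier layers, so line 2 processes $a$. Choose an envelope $H$ containing $u_{>j}$. By (6) and (10), line 3 does not skip it.

We claim that no edge of $u_{>j}$ is deleted from this envelope. Otherwise, let $i$ be the smallest stage for which $u_i$ is ever deleted, and consider the pass that deletes it, so that $q_i=u_i$. The edges $u_{j+1},\dots,u_{i-1}$ are still present and lead to the same node as $q_{<i}$. Since $q$ is cheapest,

$$c(q_{<i})\le c(u_{j+1}\cdots u_{i-1}).\tag{11}$$

By (7), (10) and (11), the offered prefix $p=a\,q_{<i}\bar q_i$ satisfies

$$c(p)\le c(u_{\le i})+\frac jn+\frac{i-j-1}{n}.$$

Let $a'$ be the final occupant of its cell. It ends at the same node as $u_{\le i}$, and $c(a')\le c(u_{\le i})+i/n$. By Lemma 1, $a's$ is accepted. Combining this with the rejected plan in (8), and then using (6) and (10), we obtain

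$$z(a')>z(a\,\bar q_{<i}\,q_i)\ge z(u_{\le i}).\tag{12}$$

Thus $i>j$ is good, a contradiction.

The suffix $u_{>j}$ is therefore still available in the last pass. The plan recorded there has energy $c(aq)\le c(a)+c(u_{>j})\le c(u)+K/n$. ∎

In particular, the trials themselves certify that $c(\hat u)-\varepsilon K\le c^*\le c(\hat u)$. No model-based baseline is needed.

### B. Responsive Users

The exponential factor disappears if extra assistance always has some effect, even a very small one. In case (b), let $1/\Delta$ be an integer. Call the user *$(n,\Delta)$-responsive* if an accepted plan stays accepted whenever one energy is raised by $1/n$, within $[0,1]$, and all later energies are lowered by $\Delta$, stopping at zero.

*Proposition 1:* Under Assumptions 1 and 2(b), suppose that the user is consistent and $(n,\Delta)$-responsive, with $\Delta$ known. Then $O(n^2K^3\log(2/\Delta))$ trials give an accepted plan of energy at most $c^*+2K/n$.

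*Proof:* Keep the archive, but process a stored prefix $a$ of length $j$ as follows. Record $(a,1,\dots,1)$ if it is accepted. For each $i>j$ and each level $e\in\{0,\dots,(n-1)/n\}$, form the prefixes of length $i$

$$p^-=(a,1,\dots,1,e),\qquad p=(a,1,\dots,1,e+1/n).$$

Use bisection to find the least $t\in\{0,\Delta,\dots,1\}$ for which $(p^-,t,\dots,t)$ is accepted, if one exists. If $t=0$, record that plan. If $t>0$, offer $p$ with the constant test $t-\Delta$. This test is rejected after $p^-$ and, by responsiveness, accepted after $p$. There are $O(nK^2)$ cells and at most $nK$ bisections per cell.

Let $u$ be an accepted plan on the grid, and let $j$ be the largest good stage, with prefix $a$. If $u_{>j}$ consists of ones, $au_{>j}$ is recorded. Otherwise take the first $i>j$ with $u_i<1$, and set $e=u_i$. Then $z(p^-)\ge z(u_{\le i})$, so $t$ exists.

All archived energies are multiples of $1/n$, so the final occupant of a cell has the same energy as any prefix offered to it. If $t>0$, Lemma 1 and (5) would thus make $i$ good. Hence $t=0$, and a plan of energy at most $c(u)+K/n$ is recorded. The initial rounding adds $K/n$. ∎

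*Remark 2:* Consider (3) with $z_0>0$, a terminal threshold, and a required force that decreases affinely with the torque, with the same slope at every stage. Suppose $\rho=1-T_e(\mathcal R+\mathcal F)>0$. Up to a common factor, every derivative $\partial z_K/\partial U_k$ lies in $[\rho^Kz_0,M_{vc}]$. With quadratic energy, adding $1/n$ raises $U/U_{\max}$ by at least $1/(2n)$, and removing $\Delta$ lowers it by at most $\sqrt\Delta$. The user is therefore responsive when $\sqrt\Delta\le\rho^Kz_0/(2nKM_{vc})$. Given bounds on these parameters, the trial count is polynomial in both $K$ and $1/\varepsilon$.

## V. Robustness to Inconsistent Answers

If consistent answers are flipped independently with probability bounded away from $1/2$, majority voting extends Theorem 1 at a logarithmic cost. A gradual response function $g$ is harder to handle, because the difference needed in (5) may be too small to detect. We now allow any nondecreasing $g$, with no condition on its slope.

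*Theorem 2:* Let Assumptions 1 and 2 hold, with $K\ge2$. Let $\alpha\in(0,1]$ and $\eta,\delta\in(0,1)$, and suppose that some plan has $P(u)\ge\alpha$. There is an algorithm that, with probability at least $1-\delta$, returns $\hat u$ with

$$P(\hat u)\ge\alpha-\eta,\qquad c(\hat u)\le\inf\{c(u):P(u)\ge\alpha\}+\varepsilon K.$$

In case (b) it uses at most $K^{O(\varepsilon^{-1}\log K)}\,\eta^{-2}\log(2/\delta)$ trials. In case (a) this bound is multiplied by $|E|^{O(1)}D^{O(1/\varepsilon)}$.

The idea is to upgrade a short run of edges instead of a single edge, which yields a certificate with a margin. Set

$$n=\lceil3/\varepsilon\rceil,\qquad L=2+n\log_2K,\qquad\tau=\tfrac{\eta}{2}(4K)^{-L}.$$

*Lemma 3:* Let $\hat P$ be any real function on plans. Let $a$ have length $j$, and let $q$ be a suffix in an envelope at its end node, with $\hat P(a\bar q)-\hat P(aq)\ge\eta/2$. With at most $4K$ evaluations of $\hat P$, one can find stages $j<h\le i$ and a suffix $s$ such that $q_i\ne\bar q_i$, $\ i-h\le(i-j-1)/n$, and

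$$\hat P(a\,q_{<h}\,\bar q_h\cdots\bar q_i\,s)\ge\hat P(a\,\bar q_{<i}\,q_i\,s)+\tau.\tag{13}$$

*Proof:* Define $d_0=0$ and

$$d_\ell=\min\{K-j,\ d_{\ell-1}+1+\lfloor d_{\ell-1}/n\rfloor\},$$

stopping at $d_J=K-j$. We have $d_1=1$, and $d_\ell\ge(1+1/n)d_{\ell-1}$ for $\ell<J$. Since $(1+1/n)^n\ge2$, it follows that $J\le L$.

We descend from $\ell=J$ while maintaining a suffix $s_\ell$ with

$$\hat P(a\,\bar q_{\le j+d_\ell}\,s_\ell)-\hat P(a\,q_{\le j+d_\ell}\,s_\ell)\ge G_\ell:=\tfrac\eta2(4K)^{\ell-J}.$$

The suffix $s_J$ is empty. At level $\ell$, put $h=j+d_{\ell-1}+1$ and $m=d_\ell-d_{\ell-1}$. For $0\le t\le m$, let $r_t$ be the segment $q_h\cdots q_{h+m-1}$ with its first $t$ edges barred, followed by $s_\ell$. Evaluate

$$X_t=\hat P(a\,q_{<h}\,r_t),\qquad Y_t=\hat P(a\,\bar q_{<h}\,r_t).$$

The invariant reads $Y_m-X_0\ge G_\ell$. If $Y_t-X_t\ge G_\ell/(4K)$ for some $t$, descend with $s_{\ell-1}=r_t$. This cannot happen at $\ell=1$, where $X_t=Y_t$.

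At some level, therefore, all these differences are below $G_\ell/(4K)$. Then $Y_m-Y_0\ge3G_\ell/4$, so some $t\ge1$ has $Y_t-Y_{t-1}\ge3G_\ell/(4K)$. Consequently

$$X_t-Y_{t-1}\ge G_\ell/(2K)\ge\tau.$$

This is (13), with $i=h+t-1$ and $s$ the part of $r_t$ after stage $i$. Since $Y_t\ne Y_{t-1}$, we have $q_i\ne\bar q_i$. Also $i-h\le m-1\le d_{\ell-1}/n\le(i-j-1)/n$. Each level uses $2(m+1)\le4m$ evaluations, and the segment lengths sum to at most $K$. ∎

*Proof of Theorem 2:* Let $S=Q^2+(4K+2)Q$, with $Q$ from (9). The first time a plan is needed, estimate its acceptance probability from $\lceil13\tau^{-2}\ln(2S/\delta)\rceil$ fresh trials. Store this estimate $\hat P$ and reuse it. Modify Algorithm 1 as follows.

- In line 3, skip the envelope if $\hat P(a\bar q)<\alpha-\eta/4$.
- In each pass, record $aq$ and leave the loop if $\hat P(aq)\ge\alpha-3\eta/4$.
- Otherwise apply Lemma 3 and delete $q_i$. Send the triple $(p,s,b)$ to the cell of $p$, where $p=a\,q_{<h}\bar q_h\cdots\bar q_i$ and $b=\hat P(a\,\bar q_{<i}q_is)$.
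- Before processing a layer, select in each of its cells a received prefix $a'$ such that $\hat P(a's)\ge b+\tau/2$ for all triples sent to that cell. If none exists, leave the cell empty. The initial cell keeps the empty prefix.

At most $Q$ triples are sent, so the selections need at most $Q^2$ estimates. At most $S$ plans are estimated in total, which gives the stated trial bounds. By Hoeffding's inequality and a union bound, all estimates are within $\tau/5$ of the truth with probability at least $1-\delta$. Assume this event. Every recorded plan then has $P\ge\alpha-\eta$.

The selection succeeds in every cell that received a triple. Indeed, a received prefix of largest reserve has estimate at least $b+\tau-2\tau/5$ on every test, by (13). Moreover, whichever $a'$ is selected satisfies, for every triple,

$$P(a's)\ge b+\tfrac{3\tau}{10}>b+\tfrac{\tau}{5}\ge P(a\,\bar q_{<i}\,q_i\,s).$$

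By (5), the first inequality in (12) still holds.

Fix a plan $u$ of the finite graph with $P(u)\ge\alpha$, and define good stages with $2j/n$ in place of $j/n$ in (10). At the largest good stage $j$, an envelope containing $u_{>j}$ is not skipped, because $P(a\bar q)\ge\alpha$.

Suppose that some edge of $u_{>j}$ is deleted from it, and let $i$ be the smallest such stage. Then (11) and (12) hold as before. Each of the $i-h$ additional upgrades costs at most 1, so

$$c(a')\le c(u_{\le i})+\frac{2j}{n}+\frac{2(i-j-1)}{n}+\frac1n\le c(u_{\le i})+\frac{2i}{n}.$$

Thus $i$ is good, a contradiction. A plan of energy at most $c(u)+2K/n$ is therefore recorded. Rounding in case (b) adds at most $K/n$. ∎

The proof is unchanged if the user gives a rating in $[0,1]$ with mean $g(z(u))$.

## VI. Lower Bounds

In this section all users are consistent. The learner may be randomized, and must succeed with probability at least $1/2$ for every user in the class.

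*Theorem 3:* Let $2\le B\le K$.

1) Under Assumptions 1 and 2(b), with $B$ even, finding an accepted plan of energy less than $c^*+\lfloor K/B\rfloor$ requires at least $\frac12\binom{B}{B/2}-1$ trials.
2) Under Assumptions 1 and 2(a), for every $D\ge3$ there is a graph on which the same task requires at least $\frac12(D-1)^B-1$ trials.
3) Suppose there are two reserves, each satisfying Assumptions 1 and 2(b), and that acceptance is a threshold on their sum. If $4$ divides $K$, achieving (4) with $\varepsilon=1/4$ requires at least $2^{K/4-1}-1$ trials.
4) Without Assumption 2, finding any accepted plan can require $2^{K-1}-1$ trials, even with $|Z|=D=2$.

*Proof:* We use the standard hidden-combination argument, as in [13]. Each family below has a uniformly random secret and a fixed reference rule with two properties:

- Every correct output is accepted by the user and rejected by the reference rule.
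- For each fixed plan, the user and the reference rule disagree with probability at most $\beta$.

Fix the learner's random choices and run it against the reference rule for at most $N$ trials. Except with probability $(N+1)\beta$, the user agrees with that rule on all these trials and on the output. The actual run is then the same, and it fails. Hence $N\ge1/(2\beta)-1$.

*1)* Let $b_k=1$ if the energy of stage $k$ is 1, and $b_k=0$ otherwise. Form $R=\lfloor K/B\rfloor$ blocks of length $B$, and give leftover stages identity maps. The secret is a word $\sigma\in\{0,1\}^B$ with $B/2$ ones.

Take $Z=\{-\infty,0,1,2,\dots\}$ with $-\infty$ absorbing, and $z_0=1$. At position $t$ of a block, with bit $b$, apply

$$2m+f\ \longmapsto\ 2(m+b)+f\cdot\mathbf 1[b=\sigma_t],\qquad f\in\{0,1\}.\tag{14}$$

Here $m$ counts ones and $f$ records agreement with the secret. At the end of each block, compose with the map that sends $z\ge B+1$ to 1 and all other states to $-\infty$. These maps are nondecreasing in both $z$ and $b$. The user accepts if $z_K\ne-\infty$.

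A plan is accepted exactly when each block either has more than $B/2$ ones or equals $\sigma$. Thus $c^*=RB/2$. The reference rule requires more than $B/2$ ones in every block, which costs at least $c^*+R$. For the two rules to disagree, the first block with at most $B/2$ ones must equal $\sigma$. So $\beta=1/\binom{B}{B/2}$.

*2)* Use the same blocks and one node per layer. Each stage has one full-assistance edge of energy 1 and $D-1$ edges of energy 0. The secret is a word of length $B$ over the latter edges.

Take $Z=\{-\infty,0,1,2\}$ and $z_0=1$. Full assistance sends every finite state to 2. A correct zero-energy edge acts as the identity, and an incorrect one only changes 1 to 0. At the end of a block, send 0 to $-\infty$ and $\{1,2\}$ to 1. Again $-\infty$ is absorbing and is the only rejected state.

Then $c^*=0$. The reference rule requires full assistance somewhere in every block, at a cost of at least $R$. Disagreement forces the first unassisted block to equal the secret, so $\beta=(D-1)^{-B}$.

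*3)* The secret is a set $\Sigma$ of $K/4$ stages. The first reserve accumulates $\sum_kb_k$. The second starts at $K$ and drops permanently to 0 if $b_k=0$ for some $k\in\Sigma$. The user accepts if their sum exceeds $K/2$, so $c^*=K/4$.

The reference rule is $\sum_kb_k>K/2$, and it rejects every plan of energy at most $K/2$. A fixed set of at most $K/2$ stages contains $\Sigma$ with probability at most $\beta=2^{-K/4}$.

*4)* The reserve equals 1 while the plan follows a secret binary word of length $K$, and 0 afterwards. The user accepts if it ends at 1. The reference rule rejects everything, and $\beta=2^{-K}$. ∎

*Corollary 1:* Consider consistent users under Assumptions 1 and 2(b). For large $K$ and a budget of $N$ trials with $K^5\le N\le2^{K/2}$, the smallest excess energy that can be guaranteed with probability at least $1/2$ is

$$\Theta\big(K/\log N\big).$$

*Proof:* Take $n=\lfloor(\log_2N)/20\rfloor$. Algorithm 1 uses $O(n^2N^{9/10})\le N$ trials and has excess at most $2K/n$.

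Conversely, let $B$ be the smallest even integer with $B\ge\frac32\log_2N$. For large $K$ we have $B\le K$ and

$$\tfrac12\binom{B}{B/2}-1\ge\frac{2^{B-1}}{B+1}-1>N.$$

Theorem 3 then excludes an excess below $\lfloor K/B\rfloor\ge K/(2B)$. ∎

## VII. Conclusion

With known mechanics and a known least tiring assistance, one answer per ride is enough to find a globally near-optimal assistance for every resettable, deterministic, scalar, order-preserving fatigue law. At fixed accuracy per step, the number of trials is polynomial for consistent users and quasi-polynomial for arbitrary monotone response probabilities. For prescribed speed and consistent users, the trade-off between trials and excess energy is determined up to constants over the range in Corollary 1. Exponential complexity returns if a second reserve is added to the first, or if Assumption 2 is dropped.

These are worst-case learnability results. The trial counts far exceed what one person could perform, and no experiment is reported. Future work includes deciding whether Theorem 2 can be made polynomial, treating feedback policies on random terrain, and handling several muscles that must each meet their own limit.
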